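# An Elementary Proof of the Rate of Convergence of the Targeted Highly Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The targeted Highly Adaptive Lasso minimum loss estimator (T-HAL-MLE) minimizes an empirical risk subject to a bound on the sectional variation norm and to an efficient influence curve equation. The main theorem of van der Laan (2019) states that its loss-based dissimilarity is $O_P(n^{-2/3}(\log n)^d)$. The proof given there rests on the bracketing entropy of multivariate distribution functions and on a maximal inequality obtained by chaining. In this article we give a short proof that needs neither. It consists of sorting the observations, one symmetrization, and one orthogonal projection. It holds for every data distribution, has explicit constants, and lowers the exponent of the logarithm from $d$ to $(2d-1)/3$. It covers data adaptive variation norm bounds when the assumptions of the theorem hold at the selected bound. We show that this proviso cannot be dropped in general, and that it can be dropped for the treatment specific mean under mild conditions.

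**Key words:** Cadlag, cross-validation, dyadic decomposition, efficient influence curve, Highly Adaptive Lasso, rate of convergence, sectional variation norm, symmetrization, targeted minimum loss estimation.

## 1 Introduction

We are concerned with estimating, from $n$ independent copies of a $d$-dimensional random variable, a function that minimizes an expected loss and is known only to have bounded sectional variation norm. The Highly Adaptive Lasso minimum loss estimator (HAL-MLE) of van der Laan (2017) minimizes the empirical risk over a ball in this norm. The T-HAL-MLE of van der Laan (2019) adds the constraint that the efficient influence curve of a chosen estimand has empirical mean close to zero. Theorem 1 of that article asserts that the extra constraint does not slow the rate of convergence, and the efficiency results of that article build on this rate.

The proofs of such rates that we know of all pass through an entropy bound. Bibaut and van der Laan (2019) start from the bracketing entropy of distribution functions (Gao, 2013), apply a bracketing maximal inequality, and conclude by peeling. For $d\ge2$ and a bounded design density they obtain $n^{-2/3}(\log n)^{4(d-1)/3}$. The recent analyses of Ki and Guntuboyina (2026) and García Meixide et al. (2026) rest on the same entropy bound. For Gaussian regression on a lattice, Fang et al. (2021) obtain the exponent $(2d-1)/3$ from the metric entropy bound of Blei et al. (2007), which in turn uses small ball estimates for the Brownian sheet. For the T-HAL-MLE, van der Laan (2019) centers the bracketing argument at the minimizer of the true risk over the random constraint set. This calls for a variance bound at that random center, and for a separate bound on its distance to the truth.

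In this article we prove the theorem directly. On any $n$ points, all indicator basis functions lie close to a single subspace of dimension about $n^{1/3}$. The noise inside this subspace is controlled by its dimension, and the noise outside it by a maximum of finitely many sums of random signs. The targeting constraint then takes one line: the targeted update of the true function is feasible, and its empirical risk is no larger than that of the true function.

The ingredients have earlier sources. The decomposition in Lemma 1 is that of a range tree (Bentley, 1980), in the form with blocks and a small remainder that is used in discrepancy theory (Beck, 1981; Matoušek, 1999). The projection argument for the Lasso is that of Dalalyan et al. (2017); see also Koltchinskii (2009). Ortelli and van de Geer (2021) apply it to Vitali variation on a lattice with a different subspace, and obtain $n^{-5/8}$ up to logarithms when $d=2$. Symmetrization with a negative quadratic term is taken from Liang et al. (2015), in the form of Vijaykumar (2021, Lemma G.1). Comparison with a feasible function is standard, and is used for HAL by García Meixide et al. (2026, Theorem 3.3). Our contribution is to show that, with the right subspace, these devices suffice for the whole theorem. Each is proved below.

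The article proceeds as follows. Sections 2 and 3 set up the problem and the estimator. Sections 4 and 5 contain the complete proof of the theorem. Section 6 and the Appendix, which that proof does not use, examine cross-validated bounds more closely. Section 7 is a discussion.

## 2 The estimation problem and notation

### 2.1 The functional parameter and its loss

Let $O_1,\dots,O_n$ be independent with common distribution $P_0\in\mathcal M$ on a cube $[0,\tau_o]\subset\mathbb R^d$. Write $P_n$ for the empirical measure and $Pf=\int f\,dP$. Throughout,
$$
\ell=\lceil\log_2(n+1)\rceil,\qquad \rho_n=n^{-2/3}\,\ell^{(2d-1)/3}.
$$

**Sectional variation norm:** Let $\phi_u(x)=I(x\ge u)$, with the inequality taken coordinatewise. We use the norm in its usual form (Gill et al., 1995; Aistleitner and Dick, 2015, Theorem 3). The cadlag functions of finite sectional variation norm are the functions
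$$
f(x)=\int\phi_u(x)\,d\mu_f(u),\tag{1}
$$
where $\mu_f$ is a finite signed measure on the cube, and $\|f\|_v^*$ is the total variation of $\mu_f$. Since $0\le\phi_u\le1$ and $\phi_u\phi_v=\phi_{u\vee v}$,
$$
\|f\|_\infty\le\|f\|_v^*,\qquad \|fg\|_v^*\le\|f\|_v^*\,\|g\|_v^*.\tag{2}
$$

Let $\mathcal F=\{f:\|f\|_v^*\le1\}$ be the unit ball on $[0,\tau_o]$. Rounding the knots $u$ down to finer and finer grids shows that each $f\in\mathcal F$ is a pointwise limit of members of $\mathcal F$ with finitely many rational knots and rational coefficients. The suprema over $\mathcal F$ below are therefore measurable.

**Parameter space and loss:** The parameter space $\mathcal Q$ of the functional parameter $Q(P)$ consists of cadlag functions with sectional variation norm at most $C^u$. Put $\mathcal Q(C)=\{Q\in\mathcal Q:\|Q\|_v^*\le C\}$. Theorem 1 and its proof are unchanged if this inequality is strict.

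The true value $Q_0=Q(P_0)$ has norm $C_0^v$ and minimizes $P_0L(Q)$ over $\mathcal Q$ for a loss function $L$. The loss-based dissimilarity is $d_0(Q,Q_0)=P_0L(Q)-P_0L(Q_0)$. As in van der Laan (2019), we assume that there are positive constants $M_{20},M_3$ such that, for all $Q\in\mathcal Q$,
$$
P_0\{L(Q)-L(Q_0)\}^2\le M_{20}\,d_0(Q,Q_0),\qquad \|L(Q)\|_v^*\le M_3.\tag{3}
$$
The bound $M_1$ on $\|L(Q)\|_\infty$, also assumed there, follows from (2).

### 2.2 Running example: the treatment specific mean

Let $O=(W,A,Y)$ consist of covariates, a binary treatment and a bounded outcome. Let $Q_0(A,W)=E_0(Y\mid A,W)$ and $L(Q)=(Y-Q(A,W))^2$, and let $\mathcal Q$ be the whole ball of radius $C^u$. Then $d_0(Q,Q_0)=\|Q-Q_0\|_{P_0}^2$, where $\|f\|_{P_0}^2=P_0f^2$, and (3) follows from (2).

The estimand is $\psi_0=\Psi(Q_0)$, where $\Psi(Q)=E_0Q(1,W)$ and the distribution of $W$ is treated as given. Let $G_0(W)$ be the logit of $P_0(A=1\mid W)$ and $G_n$ an estimator of it, both of sectional variation norm at most $C^u$. The canonical gradient is
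$$
D^*(Q,G)=H_G\,(Y-Q),\qquad H_G=A\,(1+e^{-G(W)}).
$$
We abbreviate $H_{G_n}$ and $H_{G_0}$ to $H_n$ and $H_0$. By (2) and the exponential series, both have sectional variation norm at most $1+e^{C^u}$. Hence the norms of $D^*(Q,G_n)$ and $D^*(Q,G_0)$ are bounded uniformly over $Q\in\mathcal Q$.

## 3 The targeted HAL-MLE

Let $\Psi$ be a Euclidean valued pathwise differentiable parameter with canonical gradient $D^*(Q,G)$, and let $G_n$ estimate the nuisance parameter $G_0$. Given a bound $C_n$ and a tolerance $r_n=o(n^{-1/2})$, the feasible set and the T-HAL-MLE are
$$
\mathcal Q_n=\{Q\in\mathcal Q(C_n):\|P_nD^*(Q,G_n)\|\le r_n\},\qquad
Q_n^*=\arg\min_{Q\in\mathcal Q_n}P_nL(Q).
$$
As in van der Laan (2019), minimizers over nonempty sets are taken to exist.

The bound $C_n$ may be a constant or may depend on the data. The standard data adaptive choice is
$$
C_{n,cv}=\arg\min_C E_B\,P^1_{n,B}L(Q^C_{n,B}).
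$$
Here $B$ is a random split of the sample, $Q^C_{n,B}$ minimizes the empirical risk of the training part over $\mathcal Q(C)$, and $P^1_{n,B}$ is the empirical measure of the validation part.

## 4 A uniform inequality for functions of bounded sectional variation

The first lemma is deterministic. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$.

**Lemma 1** *Let $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, and put $a_u=(\phi_u(x_1),\dots,\phi_u(x_n))$. There are at most $(n+1)^d$ distinct vectors $a_u$. For each integer $t\ge1$ there is a subspace $V\subset\mathbb R^n$ such that*
$$
\dim V\le \frac{n\,\ell^{d-1}}{t},\qquad \min_{v\in V}|a_u-v|^2\le (t-1)\,\ell^{d-1}\quad\text{for all }u.
$$

**Proof:** For each $j\le d$, list the indices $1,\dots,n$ in decreasing order of the $j$-th coordinate of $x_i$, breaking ties arbitrarily. The set $S_u=\{i:x_i\ge u\}$ is an intersection of $d$ initial segments, one from each list. This proves the first claim.

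For $j<d$ and $0\le k<\ell$, cut the $j$-th list into consecutive *runs* of length $2^k$, the last possibly shorter. Choosing one $k$ for each $j<d$ and intersecting runs gives a partition of $\{1,\dots,n\}$. There are $\ell^{d-1}$ such partitions, and we call their members *cells*. (If $d=1$, the only cell is $\{1,\dots,n\}$.)

Order each cell by the $d$-th list and cut it into consecutive *blocks* of exactly $t$ indices, leaving fewer than $t$ over at the end. Let $V$ be the span of the indicator vectors of all blocks. Each partition contributes at most $n/t$ blocks, which bounds $\dim V$.

By the binary expansion of its length, an initial segment is a disjoint union of at most $\ell$ runs. So the intersection of the first $d-1$ segments defining $S_u$ is a disjoint union of at most $\ell^{d-1}$ cells. The last segment meets each of these cells in a union of blocks and at most $t-1$ further indices. Deleting these further indices from $S_u$ leaves a disjoint union of blocks, whose indicator lies in $V$. □

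For $0<\lambda\le1/2$, define the nonnegative random variable
$$
Z_n(\lambda)=\sup_{f\in\mathcal F}\,\{(P_0-P_n)f-\lambda(P_0+P_n)f^2\}.
$$

**Lemma 2** *For every $P_0$ and $n$, we have $E Z_n(\lambda)\le\{1/(2\lambda)+4\sqrt d\}\,\rho_n$, and*
$$
|(P_n-P_0)f|\le4\lambda\,P_0f^2+2Z_n(\lambda)\quad\text{for all }f\in\mathcal F.\tag{4}
$$

**Proof:** Write $Z=Z_n(\lambda)$.

*Inequality (4).* Fix $f\in\mathcal F$ and put $S=(P_0+P_n)f^2$. By (2), $-f^2\in\mathcal F$ and $f^4\le f^2$. Hence
$$
S=2P_0f^2+(P_n-P_0)f^2\le2P_0f^2+\lambda S+Z,
$$
so $S\le4P_0f^2+2Z$. Since $\pm f\in\mathcal F$, we get $|(P_n-P_0)f|\le\lambda S+Z\le4\lambda P_0f^2+2Z$.

*Symmetrization.* Let $O_1',\dots,O_n'$ be an independent copy of the sample. By Jensen's inequality,
$$
EZ\le\frac1n\,E\sup_{f\in\mathcal F}\sum_{i=1}^n\big[\{f(O_i')-f(O_i)\}-\lambda f(O_i')^2-\lambda f(O_i)^2\big].
$$
Exchanging $O_i$ with $O_i'$ preserves the joint distribution and only changes the sign of the $i$-th term in braces. We may therefore multiply these terms by independent uniform signs $\sigma_i$. Taking the supremum separately for the two samples gives
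$$
EZ\le\frac2n\,E\sup_{f\in\mathcal F}\{\langle\sigma,y_f\rangle-\lambda|y_f|^2\},\qquad y_f=(f(O_1),\dots,f(O_n)).\tag{5}
$$

*Projection.* Condition on the sample and apply Lemma 1 to it with $t=\lceil n^{2/3}\ell^{(d-2)/3}\rceil$. Let $\Pi$ be the orthogonal projection onto $V$, and put $b_u=a_u-\Pi a_u$. By (1), $y_f-\Pi y_f=\int b_u\,d\mu_f(u)$. Completing the square, we obtain for all $f\in\mathcal F$
$$
\begin{aligned}
\langle\sigma,y_f\rangle-\lambda|y_f|^2
&=\langle\Pi\sigma,y_f\rangle-\lambda|y_f|^2+\int\langle\sigma,b_u\rangle\,d\mu_f(u)\\
&\le\frac{|\Pi\sigma|^2}{4\lambda}+\max_u|\langle\sigma,b_u\rangle|.
\end{aligned}
$$
For the first term, $E_\sigma|\Pi\sigma|^2=\dim V\le n\ell^{d-1}/t\le n\rho_n$.

The maximum is over at most $N=(n+1)^d$ vectors, each of squared length at most $R^2=(t-1)\ell^{d-1}$. Call its expectation $m$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ give $e^{sm}\le2Ne^{s^2R^2/2}$ for all $s>0$. Optimizing over $s$ and using $\log(2N)\le2d\ell$,
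$$
m\le R\sqrt{2\log(2N)}\le2\sqrt{d\,(t-1)\,\ell^{d}}\le2\sqrt d\;n\rho_n.
$$
Inserting both bounds in (5) completes the proof. □

Taking $\lambda=\min(1/2,\rho_n^{1/2})$ gives a crude bound that we use only in the example:
$$
\sup_{f\in\mathcal F}|(P_n-P_0)f|=O_P(\rho_n^{1/2}).\tag{6}
$$

## 5 Rate of convergence of the T-HAL-MLE

The following is Theorem 1 of van der Laan (2019), with a smaller logarithmic factor. We require only $\epsilon_n=o_P(1)$, where the original requires $\epsilon_n=O_P(n^{-1/2})$ and $d_0(Q_{0,\epsilon_n,G_n},Q_0)=O_P(n^{-1})$.

**Theorem 1**

**Definitions:** *Let $C_n$ be a constant $C>C_0^v$, or any data adaptive bound, such as $C_{n,cv}$ or a selector with $C_{n,cv}\le C_n<C^u$. Let $Q_n^*$ be the corresponding T-HAL-MLE. Let $\{Q_{0,\epsilon,G_n}:\epsilon\}$ be a least favorable submodel that equals $Q_0$ at $\epsilon=0$, and let $\epsilon_n=\arg\min_\epsilon P_nL(Q_{0,\epsilon,G_n})$.*

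**Assumptions:**

- *The loss satisfies (3).*
- *For some $\delta>0$, $\{Q_{0,\epsilon,G_n}:\|\epsilon\|<\delta\}\subset\mathcal Q(C_n)$ with probability tending to 1.*
- *$\epsilon_n=o_P(1)$, and $\|P_nD^*(Q_{0,\epsilon_n,G_n},G_n)\|\le r_n$ with probability tending to 1.*

**Conclusion:**
$$
d_0(Q_n^*,Q_0)=O_P\big(n^{-2/3}(\log n)^{(2d-1)/3}\big).
$$
*In particular, $d_0(Q_n^*,Q_0)=O_P(n^{-2/3}(\log n)^d)$.*

**Proof:** Put $\lambda=\min\{1/2,\,M_3/(4M_{20})\}$ and $\Delta_n=4M_3Z_n(\lambda)$. By Lemma 2,
$$
E\Delta_n\le(8M_{20}+20\sqrt d\,M_3)\,\rho_n.
$$
Apply (4) to $f=\{L(Q)-L(Q_0)\}/(2M_3)\in\mathcal F$ and use (3). Simultaneously for all $Q\in\mathcal Q$,
$$
\big|P_nL(Q)-P_nL(Q_0)-d_0(Q,Q_0)\big|\le\tfrac12\,d_0(Q,Q_0)+\Delta_n.\tag{7}
$$
By the last two assumptions, $Q_{0,\epsilon_n,G_n}\in\mathcal Q_n$ with probability tending to 1. On this event, the definitions of $Q_n^*$ and $\epsilon_n$ give
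$$
P_nL(Q_n^*)\le P_nL(Q_{0,\epsilon_n,G_n})\le P_nL(Q_0).
$$
Then (7) yields $d_0(Q_n^*,Q_0)\le2\Delta_n$, which is $O_P(\rho_n)$ by Markov's inequality. □

Because (7) holds on all of $\mathcal Q$ at once, it does not matter how $C_n$ and $G_n$ depend on the data.

**Example:** Take $Q_{0,\epsilon,G_n}=Q_0-\epsilon H_n/2$ and a fixed $C\in(C_0^v,C^u]$. The bound on $\|H_n\|_v^*$ gives the second assumption. The least squares coefficient $\epsilon_n=-2P_nD^*(Q_0,G_n)/P_nH_n^2$ solves the efficient influence curve equation exactly. Its numerator is $o_P(1)$ by (6), since $P_0D^*(Q_0,G_n)=0$. Its denominator is at least $P_nA\to_pP_0A>0$. Thus Theorem 1 applies, whether or not $G_n$ is consistent.

## 6 Selecting the variation norm bound with cross-validation

The original theorem assumes that the submodel lies in $\mathcal Q(C)$, and its last sentence extends the result to data adaptive $C$. In Theorem 1 this assumption is accordingly imposed at $C=C_n$, as the original proof also requires. It is a real restriction, because $C_{n,cv}$ can fall below $C_0^v$. The Appendix shows that if the assumption is imposed only at fixed $C$, the conclusion at $C_{n,cv}$ is false in general. The next theorem describes what holds without it.

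**Theorem 2**

**Assumptions:** *The loss satisfies (3). For part (b), the split $B$ is independent of the data, both of its parts contain at least a fixed positive fraction of the sample, and the candidate bounds include a fixed $C'\ge C_0^v$.*

**Conclusion:** *(a) Whenever $\mathcal Q_n$ is nonempty,*
$$
d_0(Q_n^*,Q_0)\le3\inf_{Q\in\mathcal Q_n}d_0(Q,Q_0)+4\Delta_n.
$$
*Thus, for any selector $C_n$, the T-HAL-MLE attains the rate $\rho_n$ if and only if some sequence of feasible functions does.*

*(b) There is a $\bar Q_n\in\mathcal Q(C_{n,cv})$ with $d_0(\bar Q_n,Q_0)=O_P(\rho_n)$.*

**Proof:** For (a), apply (7) to both sides of $P_nL(Q_n^*)\le P_nL(Q)$, where $Q\in\mathcal Q_n$.

For (b), let $\Delta_B^0$ and $\Delta_B^1$ be the variable $\Delta_n$ computed from the training and validation parts. Since $Q_0\in\mathcal Q(C')$, inequality (7) for the training part gives $d_0(Q^{C'}_{n,B},Q_0)\le2\Delta_B^0$. Inequality (7) for the validation part and the definition of $C_{n,cv}$ then give
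$$
E_B\,d_0(Q^{C_{n,cv}}_{n,B},Q_0)\le E_B\{3d_0(Q^{C'}_{n,B},Q_0)+4\Delta_B^1\}\le E_B\{6\Delta_B^0+4\Delta_B^1\}.
$$
The right side has expectation $O(\rho_n)$. Take $\bar Q_n=Q^{C_{n,cv}}_{n,B}$ for the split with the smallest dissimilarity. □

**Example:** Suppose that $Q_0(1,W)$ is not almost surely constant, that $\|G_n-G_0\|_{P_0}\to_p0$, and that $C_n\ge C_{n,cv}$. We construct a feasible function by mixing $\bar Q_n$ with a constant.

Let $K$ be the essential supremum of $|Q_0(A,W)|$. Since $P_0(A=1\mid W)>0$ and $Q_0(1,W)$ is not constant, $\eta=(K-|\psi_0|)/2$ is positive. If $C_n<K-\eta$, then $\|\bar Q_n\|_\infty<K-\eta$, so
$$
\|\bar Q_n-Q_0\|_{P_0}\ge\|(|Q_0|-K+\eta)_+\|_{P_0}>0.
$$
This lower bound does not depend on $n$, so the event has probability tending to 0. Hence both constant functions $\psi_0\pm\eta$ lie in $\mathcal Q(C_n)$ with probability tending to 1.

The map $U_n(Q)=P_nD^*(Q,G_n)$ is affine. By (6), it equals $P_0H_n(Q_0-Q)+O_P(\rho_n^{1/2})$, uniformly over $\mathcal Q$. Since $P_0H_0Q=\Psi(Q)$, it follows that
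$$
U_n(\bar Q_n)=O_P(\rho_n^{1/2}),\qquad U_n(\psi_0\pm\eta)\to_p\mp\eta.
$$
With probability tending to 1, one of the two constants, say $c_n$, therefore satisfies $U_n(c_n)U_n(\bar Q_n)\le0$. Put
$$
w_n=\frac{|U_n(\bar Q_n)|}{|U_n(\bar Q_n)|+|U_n(c_n)|}=O_P(\rho_n^{1/2}).
$$
The function $(1-w_n)\bar Q_n+w_nc_n$ lies in the convex set $\mathcal Q(C_n)$, is a zero of $U_n$, and has dissimilarity $O_P(\rho_n)$. Theorem 2(a) gives $d_0(Q_n^*,Q_0)=O_P(\rho_n)$.

Suppose in addition that $\|G_n-G_0\|_{P_0}=o_P(n^{-1/4})$. With $D_n=D^*(Q_n^*,G_n)$ and $D_0=D^*(Q_0,G_0)$, we have the identity
$$
\Psi(Q_n^*)-\psi_0-P_nD_0=(P_n-P_0)(D_n-D_0)-P_nD_n+P_0(H_0-H_n)(Q_n^*-Q_0).
$$
The first term on the right is $o_P(n^{-1/2})$ by (4) with $\lambda=1/2$, since $P_0(D_n-D_0)^2=o_P(n^{-1/2})$. The second is at most $r_n$ in absolute value. The third is $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality. We have shown the following.

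**Corollary 1** *In the setting of Section 2.2, let the cross-validation scheme be as in Theorem 2, and let $C_{n,cv}\le C_n\le C^u$. Assume that $Q_0(1,W)$ is not almost surely constant and that $\|G_n-G_0\|_{P_0}\to_p0$. Then $\mathcal Q_n$ is nonempty with probability tending to 1, and $d_0(Q_n^*,Q_0)=O_P(\rho_n)$. If $\|G_n-G_0\|_{P_0}=o_P(n^{-1/4})$, then $\Psi(Q_n^*)$ is asymptotically efficient.*

## 7 Discussion

We derived the rate of the T-HAL-MLE from two properties of the indicator basis: it is closed under products, and on any sample it lies close to a subspace of small dimension. The subspace is built from ranks, so no condition on densities, atoms or dependence between coordinates arises. The exponent $(2d-1)/3$ agrees with the one Fang et al. (2021) obtained on a lattice. We do not claim that it is optimal, and for $d=1$ the logarithm is known to be unnecessary.

The form of the efficient influence curve played no part in the proof of Theorem 1. By (7), every estimator in $\mathcal Q$ whose empirical risk is at most $P_nL(Q_0)+O_P(\rho_n)$ has the same rate. This includes the HAL-MLE and approximate solutions of the T-HAL-MLE problem. We have not revisited the general efficiency results of van der Laan (2019, Theorems 2–4), which involve further assumptions. Theorem 1 above supplies the rate that they use.

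## Appendix

### A The submodel assumption cannot be dropped at the selected bound

We give a problem in which all assumptions of the original theorem hold at every fixed $C>C_0^v$, yet the T-HAL-MLE at $C_{n,cv}$ is inconsistent.

Let $O=Y$ be Bernoulli with mean $q\in[0,1]$ and true mean $q_0=1/2$. Let $Q(P)$ be the constant function $q$, whose sectional variation norm is $q$. For the loss $L(q)=(Y-q)^2$ we have $d_0(q,q_0)=(q-q_0)^2$, and (3) holds with $M_{20}=4$ and $M_3=2$. Take
$$
\Psi(q)=(q-\tfrac14)^2,\qquad D^*(q)=2(q-\tfrac14)(Y-q).
$$

The submodel $q_\epsilon=1/2-\epsilon/4$ satisfies $\frac{d}{d\epsilon}L(q_\epsilon)=D^*(q_0)$ at $\epsilon=0$. For each fixed $C>1/2$, it lies in $\mathcal Q(C)$ when $|\epsilon|$ is small. Its fitted value is the sample mean $\bar Y$, so $\epsilon_n=O_P(n^{-1/2})$, $d_0(q_{\epsilon_n},q_0)=O_P(n^{-1})$ and $P_nD^*(q_{\epsilon_n})=0$.

Let $n$ be even and select $C\in[0,1]$ by twofold cross-validation. Let $a\le b$ be the means of the two halves. Then $\sqrt n\,(b-a)$ converges in distribution to the absolute value of a standard normal variable, so $a<b$ with probability tending to 1. The two training fits are $\min(C,a)$ and $\min(C,b)$. Up to a term free of $C$, the cross-validated risk is
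$$
\tfrac12\{b-\min(C,a)\}^2+\tfrac12\{a-\min(C,b)\}^2.
$$
When $a<b$, its unique minimizer is $C_{n,cv}=a$.

With probability tending to 1, the compact feasible set contains $q=1/4$, so the T-HAL-MLE exists. Every $q\le a$ satisfies $\bar Y-q\ge(b-a)/2$. Hence every feasible $q$ satisfies
$$
|q-\tfrac14|\le\frac{r_n}{b-a}\to_p0.
$$
It follows that $d_0(Q_n^*,Q_0)\to_p1/16$.
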